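# Time-Optimal Trajectories of a Dubins Vehicle with a Laser: At Most Seven Path Types per Initial State and a Sharp Threshold for Three Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dubins vehicle with unit speed and turning radius $\rho$ carries a laser of range $r$, which rotates relative to the vehicle at a rate of at most $\omega_M$. A static target, initially out of range, must be captured in minimum time. Passing over the target counts as capture. Bajaj, Jha, Bopardikar, Von Moll and Casbeer gave 16 candidates for this problem, comprising 13 path types and no path of three arcs. We show that their list is incomplete: whenever $\rho\omega_M<1$ and $r<\rho$, there is an open set of initial states from which every optimal path has three arcs. The rate threshold is sharp, since three arcs are never optimal when $\rho\omega_M\ge1$. For all parameters, we reduce the search from any given initial state to at most seven path types, and to at most six when $\rho\omega_M\ge 1$. Each candidate is explicit or is obtained from one scalar equation.

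## I. Introduction

An aircraft with a steerable camera or laser can aim it in two ways: by rotating the mount or by turning the aircraft. When both rates are limited, the two motions must be planned together. Bajaj et al. [1] introduced the Dubins-Laser system as a minimum-time model of this task. A minimum-effort version with linearized kinematics is treated in [2].

Let $L$ and $R$ denote left and right arcs of radius $\rho$, let $C$ denote either, and let $S$ denote a straight segment. The main theorem of [1, Thm. IV.4] asserts that an optimal path has type $CSC$ or $CC$, or is a subsegment of one of these. This allows 13 path types, which become 16 candidates when the direction of the laser is included. In this work we correct that theorem and sharpen it.

Dubins [3] proved that shortest paths between two poses have type $CSC$ or $CCC$, or are subsegments of these. A proof by optimal control appears in [4], and the case of a free final heading is solved in [5]. For tangential arrival at a circle, the switching points are collinear with its center [6], [7], and Chen [7] obtains 12 types, including $CCC$. These results do not settle the laser problem, because arriving earlier leaves the laser less time to rotate. An optimal path therefore cannot be assumed to be a shortest path to its final pose. The same difficulty arises for moving targets [8]. The relevant theory is that of reachable sets at a fixed time, whose boundary is attained with at most two switchings, as shown by Patsko, Pyatko and Fedotov [9].

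Our contributions, for a target initially out of range, are as follows.

1. **A sharp threshold.** If $\rho\omega_M<1$ and $r<\rho$, then $CCC$ is the only optimal form on a nonempty open set of initial states. It is never optimal if $\rho\omega_M\ge1$, or if the target starts outside the two open turning discs.
2. **Fewer candidates.** From each initial state, at most seven path types need to be examined. If $\rho\omega_M\ge1$, six suffice, and four suffice when the target starts inside a turning disc.
3. **Scalar equations.** The systems of four nonlinear equations in [1] are replaced by equations in one unknown. For $CSC$ paths the equation is strictly monotone.

Section II states the problem and Section III derives necessary conditions. Section IV proves the classification, and Section V computes the candidates. Section VI gives two examples and Section VII concludes. Three longer proofs are in the Appendix.

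## II. Problem Description

Place the target at the origin. Let $z=x+iy$ be the position of the vehicle, $\theta$ its heading and $\psi$ the direction of the laser. The model of [1] is
$$\dot z=e^{i\theta},\qquad \dot\theta=u/\rho,\qquad \dot\psi=u/\rho+\omega,$$
with measurable controls $|u|\le1$ and $|\omega|\le\omega_M$, where $\rho,r,\omega_M>0$. The target is *captured* when $z+\lambda e^{i\psi}=0$ for some $\lambda\in[0,r]$. As in [1], we assume $|z(0)|>r$ throughout.

We rescale length and time so that $\rho=1$. From now on $r$ stands for $r/\rho$, and the laser's rate bound is $w=\rho\omega_M$.

Let $q=-ze^{-i\theta}$ be the position of the target in the vehicle's frame, and let $\gamma=\psi-\theta$. Their initial values are $q_0$ and $\gamma_0$. We call $\arg q$ the *bearing*. Then
$$\dot q=-1-iuq,\qquad \dot\gamma=\omega. \tag{1}$$
A left turn rotates $q$ clockwise about $i$, and a right turn rotates it anticlockwise about $-i$, both at unit rate. Moreover,
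$$\tfrac{d}{dt}\operatorname{Im}q=-u\operatorname{Re}q,\qquad \tfrac{d}{dt}|q|^2=-2\operatorname{Re}q,\qquad \tfrac{d}{dt}|q\pm i|^2=-2(1\pm u)\operatorname{Re}q. \tag{2}$$
In particular, $|q|^2-2u\operatorname{Im}q$ is constant on each arc.

A *path* is a pose trajectory $(z,\theta)$. Its *type* lists its maximal arcs and segments of positive length. A path permits capture at time $t$ exactly when $q(t)$ lies in the growing sector
$$K(t)=\{\lambda e^{i\gamma}:\ 0\le\lambda\le r,\ |\gamma-\gamma_0|\le wt\}.$$
The required rotation of the laser can always be made by waiting and then turning at full rate, as assumed in [1].

**Problem Statement:** Find the least $T$ for which some path has $q(T)\in K(T)$, and find the paths that attain it.

The open turning discs are $\mathcal D_L=\{|q-i|<1\}$ and $\mathcal D_R=\{|q+i|<1\}$, with union $\mathcal D$. For $q_0\notin\mathcal D$, a *direct path* turns toward the side of the target until $q$ is real and nonnegative, and then goes straight to the target. If $q_0>0$ there is no turn, and if $q_0<0$ either side is allowed. We use the following classical result.

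**Fact ([5]).** *The shortest paths to the target point, with free final heading, are the direct paths if $q_0\notin\mathcal D$. If $q_0\in\mathcal D$, they have type $CC$, with second arc of length in $(\pi,2\pi)$.*

Thus capture is always possible. The minimum is attained, because the reachable pairs $(t,q(t))$ with bounded $t$ form a compact set and the graph of $K$ is closed.

**Remark 1.** The pointing condition in [1] is undefined at $z=0$. We allow $\lambda=0$ so that the terminal set is closed. If $q_0\notin\partial\mathcal D$, forbidding $\lambda=0$ does not change the infimum, so our results cover every minimizer under that convention too.

Indeed, an optimal path ending at the target is one of the paths in the Fact. Vary its two lengths, allowing a first turn to either side if it has none. The Jacobian of $q(T)$ has modulus equal to the segment length for $CS$, and to $2|\sin c|$ for $CC$ with last arc $c$. Both are positive. Hence points $\lambda e^{i\gamma_0}$ with small $\lambda>0$ are reached in times arbitrarily close to $T$.

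## III. Necessary Conditions

Let $T$ be the minimum time. Write $z_f=x_f+iy_f=z(T)$, $a_+=\max(a,0)$ and $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. The first lemma contains the collinearity property of [1], [6], [7], with the range constraint kept as an inequality.

**Lemma 1.** *For every optimal path, the coordinates can be rotated about the target so that the following hold for a constant $h$.*

(a) *$u=\operatorname{sgn}y$ almost everywhere, $\cos\theta+|y|=h$, and $h+w|y_f|\ge0$.*

(b) *$x_f\le0$, with equality if $|z_f|<r$.*

(c) *If $y_f\ne0$, then $wT\le\pi$ and $\arg q(T)\equiv\gamma_0+wT\operatorname{sgn}y_f \pmod{2\pi}$.*

*Proof.* Pair the path with the constant control $\omega=\delta/T$, where $\delta$ is a laser rotation of least magnitude that gives capture. Then $|\delta|\le\pi$. Apply the maximum principle [10, Ch. 22] to (1), with terminal set $\{(\lambda e^{i\gamma},\gamma):0\le\lambda\le r\}$. There is a nonzero costate $(-P,p_\gamma)$ such that the controls maximize
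$$H=\langle P,1+iuq\rangle+p_\gamma\omega,$$
and the maximum is a nonnegative constant. Here $\dot P=-iuP$ and $p_\gamma$ is constant. At time $T$, transversality gives $p_\gamma=\langle P,iq\rangle$ and $\langle P,q\rangle\ge0$, with $\langle P,q\rangle=0$ if $|q|<r$. In particular $P\neq0$.

Since $Pe^{i\theta}$ is constant, we can scale and rotate so that it equals $1$. Then $\langle P,q\rangle=-x$ and $\langle P,iq\rangle=y$, so
$$H=\cos\theta+uy+y_f\omega .$$
This gives (b), and it gives (a) apart from the value of $u$ on $\{y=0\}$. Almost everywhere on that set $\sin\theta=0$, hence $u\cos\theta=0$ and $u=0$. Finally, if $y_f\ne0$, maximization gives $\delta=wT\operatorname{sgn}y_f$, which proves (c). ∎

We use these coordinates from now on.

**Lemma 2.** (a) *From $q=\ell\ge0$, capture is possible in additional time less than $\pi+(\ell-r)_+$.*

(b) *From $q=-\ell<0$, every path has $|q|\ge\ell$ for the next $\pi$ units of time.*

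*Proof.* (a) Go straight until $q=\ell'=\min(\ell,r)$. A right turn of length $2\arctan\ell'<\pi$ then passes through all bearings in $[0,\pi]$ with $|q|\le\ell'$. A left turn does the same for $[-\pi,0]$. One of them meets the bearing $\gamma_0$.

(b) The vehicle heads directly away from the target. After time $\tau\le\pi$, its displacement in that direction is at least $\int_0^\tau\cos t\,dt\ge0$. ∎

The bound on the outer arcs in the next lemma, and the rearrangement idea behind it, are due to [9].

**Lemma 3.** *Every optimal path has one of the following forms.*

(i) *It is a single arc.*

(ii) *$h=1$, and it consists of an arc, a segment of the $x$-axis with $\theta=0$, and an arc. Any of these may be absent, and each arc is shorter than $2\pi$.*

(iii) *$h=-\cos\beta$ with $0<\beta<\pi$, and it consists of two or three alternating arcs of length at most $2\beta$. If there are three, their lengths are $a,2\beta,c$ with $a+c\le2\beta$.*

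*Proof.* If $y$ has no zero in $(0,T)$, we have (i). Otherwise $|h|\le1$. The value $h=-1$ forces $y\equiv0$ and violates $h+w|y_f|\ge0$.

Let $h=1$. Then $\theta=0$ modulo $2\pi$ at each zero of $y$, so an excursion between two zeros is a full circle. Suppose such a circle starts at the point $x_1$ of the axis. We have $x_1\neq0$, since capture has not yet occurred. If $x_1<0$, the remaining time is at least $2\pi+(|x_1|-r)_+$, contradicting Lemma 2(a). If $x_1>0$, all later contacts with the axis have abscissa at least $x_1$. Then $x_f\le0$ forces $x_1\le1$ and a final incomplete arc longer than $\pi$. The remaining time exceeds $3\pi$, whereas a direct path takes less than $2\pi+1$. This proves (ii).

Let $|h|<1$. The path crosses the axis transversally, with $\cos\theta=-\cos\beta$, and an arc between consecutive crossings has length $2\beta$. So on any optimal path, all arcs bounded by two switching points have equal length.

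Suppose three consecutive arcs have lengths $a,2\beta,c$ with $a+c>2\beta$. Choose $a'\in(0,a)$ and $c'\in(0,c)$ with $a'+c'=2\beta$. The subpath with lengths $a',2\beta,c'$ occupies an interval $[t_1,t_2]$ with $\theta(t_1)=\theta(t_2)$. Replacing $\theta(t)$ there by $\theta(t_1+t_2-t)$ preserves the duration and the final pose, so the new path is optimal. But it has arcs of lengths $c'<2\beta$ and $2\beta$, each bounded by two switching points. This is impossible. Hence $a+c\le2\beta$, which also excludes a fourth arc. ∎

We record the geometry of case (iii). Put $s=\sin\beta$ and $k=\cos\beta$. A left arc is contained in a complete left arc from a point $P_1=m+s$ of the axis to the point $P_2=m-s$. The headings there are $\pi-\beta$ and $\pi+\beta$. The centers of the right turn at $P_1$, the left arc, and the right turn at $P_2$ are
$$O_1=m+2s+ik,\qquad O_2=m-ik,\qquad O_3=m-2s+ik. \tag{3}$$
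On these three arcs, respectively, $|q+i|=|O_1|$, $|q-i|=|O_2|$ and $|q+i|=|O_3|$. The values of $q$ at $P_1$ and $P_2$ are
$$q_1=(m+s)e^{i\beta},\qquad q_2=(m-s)e^{-i\beta}. \tag{4}$$
A final right arc of length $c$ starting at $P_2$ ends at
$$x_f=m-2s+\sin(\beta-c),\qquad y_f=k-\cos(\beta-c). \tag{5}$$
The problem is symmetric under reflection, so we may always assume that the last arc is $R$.

## IV. Characterization of Optimal Trajectory

### A. Paths with a straight segment

**Theorem IV.1.** *If an optimal path contains a straight segment, then $q_0\notin\mathcal D$, and the path is an initial portion of a direct path followed by at most one arc. If this last arc is present, it is shorter than $\pi$, $q$ is not real in its interior, and $|z_f|=r$.*

*Proof.* By Lemma 3, $q$ is real on the segment. Suppose it is also real at an interior time of one of the arcs. Replace $u$ by $-u$ between that time and the nearer end of the segment. This conjugates $q$ on that interval and leaves $q(T)$ unchanged. The new optimal path has a segment and two adjacent opposite arcs, contradicting Lemma 3. So $\operatorname{Im}q\ne0$ inside the arcs.

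Since $q\neq0$ before time $T$, it does not change sign on the segment. Suppose it is negative. By (2), $u\operatorname{Im}q<0$ inside the first arc and $u\operatorname{Im}q>0$ inside the last. Now $|q|^2-2u\operatorname{Im}q$ is constant on arcs, and $|q|$ increases on the segment. Hence $|q(T)|>|q_0|>r$, which is impossible.

So $q$ is positive on the segment, and $u\operatorname{Im}q>0$ inside the first arc, which lies on a circle $|q-iu|>1$. Therefore $q_0\notin\mathcal D$, and the first arc, if present, is the turn of a direct path.

Let a last arc of length $c$ start at $q=\ell>0$. It does not cross the real axis, so $c\le2\arctan\ell<\pi$. Also $c\le\ell$, since otherwise going straight would be faster. Thus $x_f=\sin c-\ell<0$, and Lemma 1(b) gives $|z_f|=r$. ∎

### B. Paths with three arcs

**Theorem IV.2.** *If a $CCC$ path is optimal, then $|z_f|=r$ and $w<1$.*

*Proof.* Take the type $RLR$, with lengths $a,2\beta,c$. Put $X=-x_f\ge0$ and $Y=-y_f$. Since $c<2\beta$, we have $Y>0$. By Lemma 1(c), $wT\le\pi$, and the bearings of $K(T)$ fill $[\chi,\chi+2wT]$, where $\chi=\arg q(T)$.

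No path of duration $T$ can end with $0<|q|<r$ and bearing in $(\chi,\chi+2wT)$, because by continuity it would capture before $T$. We look for such a path by transferring a length $\sigma\in[0,c]$ from the last arc to the first. This preserves the duration and the final heading, and rotates $O_3=O_1-4s$ clockwise about $O_1$. The endpoint becomes
$$z_f(\sigma)=z_f+4s-4se^{-i\sigma}. \tag{6}$$

If $X=0$, then $-z_f(\sigma)=-4s(1-\cos\sigma)+i(Y-4s\sin\sigma)$. For small $\sigma>0$ this has modulus less than $Y\le r$ and argument slightly above $\pi/2$. The bearing is then slightly above $\chi$, which is impossible. So $X>0$, and $|z_f|=r$ by Lemma 1(b).

Now suppose that $w\ge1$.

*Step 1: bounds on the arcs.* We have $T\le\pi$, so $\beta<\pi/2$ and $k>0$. Lemma 1(a) and (5) give
$$\frac kw\le Y=2\sin\left(\beta-\frac c2\right)\sin\frac c2\le2s\sin\frac c2\le sc. \tag{7}$$
Also $Y\le1-k\le\beta^2/2$, so $\pi>2\beta w\ge4\cos\beta/\beta$. The last expression decreases in $\beta$ and exceeds $3.17$ at $\beta=0.84$. Hence $\beta>0.84$, and
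$$a+c\le\pi-2\beta<1.47<2s .$$

*Step 2: $X\le2s$.* The abscissa decreases on the last arc, so $x_f+2s\le P_1\le x_f+2s+c$. If $X>2s$, then
$$|z(0)|\le a+|P_1|\le\max(X-2s+a,\ a+c)<X\le r,$$
contrary to assumption.

*Step 3: the transfer.* Define
$$\alpha_1=\arg(X+iY),\qquad \alpha_2=\arg(4s-X+iY),\qquad \alpha=\alpha_1+\alpha_2\in(0,\pi).$$
By Step 2 and (7), $\tan\alpha_2\le Y/(2s)\le\sin(c/2)$, so $2\alpha_2<c$.

The point (6) moves on a circle whose center $z_f+4s$ has argument $-\alpha_2$. Hence $|z_f(\sigma)|<r$ for $0<\sigma<2\alpha_2$. Moreover, $z_f(2\alpha_2)$ is the reflection of $z_f$ in the line through the origin and that center. The argument of $-z_f(\sigma)$ thus changes from $\alpha_1$ to $-\alpha_1-2\alpha_2$, and the bearing becomes $\chi+2\pi-2\alpha$. If $wT+\alpha>\pi$, any $\sigma$ slightly below $2\alpha_2$ gives a forbidden path.

*Step 4: $wT+\alpha>\pi$.* Put $\varepsilon=\pi/2-\beta$, so that $k/s=\tan\varepsilon$. We have $\cot\alpha_1+\cot\alpha_2=4s/Y$. Convexity of $\cot$ on $(0,\pi/2]$, concavity of $\arctan$ on $[0,\infty)$, and (7) give
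$$\alpha\ge2\arctan\frac{Y}{2s}\ge\arctan\frac Ys\ge\arctan\frac{\tan\varepsilon}{w}\ge\frac\varepsilon w .$$
Also $wc\ge\tan\varepsilon\ge\varepsilon$ by (7). Since $w\ge1$ and $2\beta>\varepsilon$,
$$wT+\alpha>2\beta w+\varepsilon+\frac\varepsilon w\ge2\beta+2\varepsilon=\pi .$$
This contradiction proves that $w<1$. ∎

**Theorem IV.3.** *If a $CCC$ path is optimal, then $q_0\in\mathcal D$. In particular, $r<2$.*

*Proof.* See Appendix A. ∎

The next result shows that the bound $w<1$ in Theorem IV.2 cannot be lowered.

**Theorem IV.4.** *Let $0<w<1$ and $0<r<1$. There is a nonempty open set of initial states, with $|q_0|>r$, from which every optimal path has type $CCC$.*

*Proof.* See Appendix B. ∎

**Remark 2.** These paths end at range $r$, so they remain optimal if passing over the target is not counted as capture. They contradict [1, Thms. IV.3 and IV.4]. The argument there relies on [1, Lemma 6], whose proof takes the last arc of a $CC$ path to be tangent to the circle $|z|=r$. That arc can cross the circle transversally, as the path $\Gamma$ in Appendix B does.

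### C. Paths with two arcs

**Theorem IV.5.** *Let $w\ge1$ and $q_0\notin\mathcal D$. If a $CC$ path is optimal, its first arc is an initial portion of a direct path.*

*Proof.* See Appendix C. ∎

### D. The set of candidates

We can now state the main result, in the original units.

**Theorem IV.6.** *Let $\rho,r,\omega_M>0$, and let the target be initially out of range.*

1. *If the target starts strictly to the left of the heading line, every optimal path has a type listed in Table I. If it starts strictly to the right, interchange $L$ and $R$.*
2. *From any initial state, an optimal path is found among at most seven types. If $\rho\omega_M\ge1$, at most six are needed.*
3. *If $\rho\omega_M\ge1$ and the target starts outside the open turning discs, every optimal path is a possibly empty initial portion of a direct path, followed by at most one arc.*
4. *The 13 types of [1] contain every optimal path if $\rho\omega_M\ge1$ or $r\ge2\rho$. For $r<\rho$, they contain an optimal path for every initial state if and only if $\rho\omega_M\ge1$.*

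**Table I.** Candidate types for a target on the left.

| Initial position of the target | $\rho\omega_M\ge1$ | Additional types if $\rho\omega_M<1$ |
|---|---|---|
| Outside the open turning discs | $L,\ R,\ LR,\ LS,\ LSL,\ LSR$ | $RL$ |
| Inside the open left turning disc | $L,\ R,\ LR,\ RL$ | $LRL,\ RLR$ |

*Proof.* Parts 1, 3 and 4 follow from Lemma 3 and Theorems IV.1–IV.5. For part 2 it remains to treat real $q_0$, which lies outside $\mathcal D$.

If $q_0>0$, the possible types are $L,R,LR,RL,S,SL,SR$. Theorem IV.5 removes $LR$ and $RL$ when $w\ge1$.

If $q_0<0$, both direct paths reach $q=|q_0|$ at the same time. So only the left one is needed for paths with a segment, and the seven types of the first row suffice. When $w\ge1$, Lemma 2(b) gives $wT>\pi$. Then $y_f=0$ by Lemma 1(c), which removes $LSL$ and $LSR$. ∎

## V. Solution for Optimal Trajectory

We return to $\rho=1$. Every optimal path is among the candidates below and their mirror images. One keeps the candidates that capture the target and selects the shortest. The laser then rotates the shorter way to the final bearing.

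### A. Solution when $y_f=0$

By Lemma 1(b), the final range $\lambda$ is $0$ or $r$. By Lemma 3, the path cannot end with an arc after a segment, and it cannot have three arcs. A single arc or a direct path is simply stopped at range $\lambda$.

For type $RL$, the left arc runs from $P_1$ to $P_2=-\lambda$, so $m=s-\lambda$. Lemma 1(a) gives $h\ge0$, so $\beta=\pi-\arcsin s$. The identity $|O_1|=|q_0+i|$ becomes
$$8s^2-6\lambda s+\lambda^2+1=|q_0+i|^2. \tag{8}$$
The vehicle turns right until $q=(2s-\lambda)e^{i\beta}$, and then turns left through $2\beta$.

### B. Solution when $y_f\ne0$

Take the last arc to be $R$, of length $c$. Lemma 1(c) gives
$$\arg q(T)+wT\equiv\gamma_0\pmod{2\pi}. \tag{9}$$
For each type, this is an equation in one unknown.

*1) Type $R$.* The unknown is $T$, and $q(T)=-i+(q_0+i)e^{iT}$.

*2) Types $CSR$ and $SR$.* Let $T_D$ be the length of the direct path. By Theorem IV.1, the last arc starts at range $\sin c+\sqrt{r^2-(1-\cos c)^2}$. Thus
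$$T(c)=T_D+c-\sin c-\sqrt{r^2-(1-\cos c)^2}.$$
Both $\arg q(T)$ and $wT$ lie in $(0,\pi]$. Taking $\gamma_0\in(0,2\pi]$, equation (9) becomes
$$c+\arcsin\frac{1-\cos c}{r}+wT(c)=\gamma_0. \tag{10}$$
The left side is strictly increasing on $\{0<c<\pi:\ 1-\cos c<r\}$, so there is at most one root.

*3) Type $LR$.* The unknown is the first length $b$. The switch occurs at $q_2=i+(q_0-i)e^{-ib}$, and $q(T)=-i+(q_2+i)e^{ic}$. By Lemma 1(b), either $|q(T)|=r$ or $\langle q(T)e^{-ic},q_2\rangle=0$. Each condition is linear in $\cos c$ and $\sin c$, and gives at most two explicit values of $c\in(0,2\pi)$. The only exception is $q_2=-i$, where $b$ is fixed and (9) is linear in $c$.

*4) Type $RLR$.* The unknown is $\beta$. From (3), $m=-2s\pm\sqrt{|q_0+i|^2-k^2}$. The first length satisfies $(q_0+i)e^{ia}=q_1+i$, with $q_1$ from (4). Here $q_0\ne-i$, since otherwise $|O_3|=4$ and $|z_f|\ge3>|q_0|$. Finally, (5) and $|z_f|=r$ give at most two values of $c$.

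In cases 1, 3 and 4 we do not assert that the root is unique, and all roots must be compared.

## VI. Numerical Examples

**Example 1.** The first simulation in [1] has $r=\rho=1$, $\omega_M=0.3$ and $(x,y,\theta,\psi)(0)=(2,2,\pi/2,\pi)$. It reports a final time of $6.86$. Here $q_0=-2+2i$, $\gamma_0=\pi/2$ and $T_D=\pi+2$. Equation (10) gives $c\approx0.286$. The resulting $LSR$ path has lengths approximately $3.142$, $0.719$ and $0.286$, and captures the target at time $4.146$.

**Example 2.** Three arcs can also be necessary when $r>\rho$. Let $\rho=1$, $r=3/2$ and $0<w\le1/8$. Take $q_0=i(1+\mu)\in\mathcal D_L$, where $1/2<\mu<\mu'$ and $\mu'$ is close to $1/2$.

Turn right until $|q-i|=\mu'$, left until $q=i(1-\mu')$, and right until $|q|=3/2$. As $\mu'\to1/2$, the duration $T_1$ tends to $\pi+\arccos\frac13<4.38$, and the final bearing $\chi$ tends to $\pi+\arcsin\frac13$. Set $\gamma_0=\chi+wT_1$, so that this path captures the target.

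Since $\chi+2wT_1<3\pi/2$, the sector $K(T_1)$ lies in the closed third quadrant. On it, $|q+i|\le2-\mu'$ and $1\le|q-i|\le5/2$. Paths of type $L$, $R$ or $LR$ keep $|q+i|\ge2-\mu$, so they miss it.

Consider an $RL$ path that reaches $K(T_1)$ and has first length $a\le T_1$. It needs $1\le|(2+\mu)e^{ia}-2|\le5/2$. In the limit this gives $\arccos\frac{37}{40}\le a\le\arccos\frac25$. The left arc then starts with $\operatorname{Re}q<0$. By (2), $|q+i|$ increases until $q$ reaches the top of its circle, after which $\operatorname{Re}q>0$ for a time $\pi$. The duration is therefore at least
$$a+\arg\big((2+\mu)e^{ia}-2\big)+\pi .$$
This increases with $a$, and in the limit it is at least $\arccos\frac{37}{40}+\arccos\frac5{16}+\pi>4.78$.

So, for $\mu'$ close to $1/2$, no path with one or two arcs captures by time $T_1$. By Lemma 3 and Theorem IV.1, every optimal path has type $CCC$. The constant $2$ in Theorem IV.6(4) therefore cannot be replaced by $3/2$.

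## VII. Conclusion and Future Works

For a target initially out of range, the Dubins-Laser problem reduces to at most seven path types per initial state, each explicit or given by a scalar equation. When $r<\rho$, three arcs are needed for some initial states exactly when the laser's maximum rate is below the vehicle's maximum turn rate. When $r\ge2\rho$ they are never needed.

For $\rho\le r<2\rho$ we have proved that three arcs require $\rho\omega_M<1$ and that they do occur at $r=3\rho/2$, but we have not found the exact parameter region. Determining it, and extending the analysis to mounts with limited travel, are natural next steps.

## Appendix

### A. Proof of Theorem IV.3

Take the type $RLR$, with the notation (3)–(5). The vehicle does not meet the target before time $T$, so $m\ne\pm s$.

**Case 1: $m>s$.** By (4), $\operatorname{Im}q$ changes from positive to negative on the middle arc. By (2), it does so at a point $q>0$. By the triangle inequality, going straight from there to the target takes less than the remaining time to $P_2$ plus $m-s$. The last arc takes at least $m-s$, because $x_f\le0$. This contradicts optimality.

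**Case 2: $|m|<s$.** Then $|O_2|<1$, so $q_1\in\mathcal D_L$. Suppose $q_0\notin\mathcal D_L$, and consider the last time on the first arc at which $|q-i|=1$. By (2), $\operatorname{Re}q\ge0$ there. So $q=i(1-e^{ib})$ with $0<b\le\pi$, and a left turn of length $b$ reaches the target. Moreover,
$$5-4\cos b=|q+i|^2=|O_1|^2<9s^2+k^2=5-4\cos2\beta .$$
Hence $b<2\beta$, which contradicts optimality. So $q_0\in\mathcal D_L$.

**Case 3: $-3s<m<-s$.** Then $|q_0+i|=|O_1|<1$, so $q_0\in\mathcal D_R$.

**Case 4: $m\le-3s$.** We obtain a contradiction for each range of $\beta$.

If $\beta\le\pi/2$, then $m+s\le x(0)\le m+3s\le0$ and $|y(0)|\le1-k\le s$. Thus $|z(0)|\le|m|<|x_f|\le r$, which is impossible.

If $\pi/2<\beta\le3\pi/4$, then $s^2\ge1/2$ and $2|m|s\ge3$. Also
$$(2|m|s-1)^2-|O_1|^2=m^2(4s^2-1)-3s^2>0 .$$
Hence $|O_3|^2=|O_1|^2+8|m|s>(|O_1|+2)^2$. This gives $|z_f|\ge|O_3|-1>|O_1|+1\ge|z(0)|$, which is again impossible.

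If $\beta>3\pi/4$, prolong the first arc beyond $P_1$ by $2(\pi-\beta)<\pi/2$. This brings the vehicle to the point $m+3s$, where $\operatorname{Im}q=-(m+3s)s\ge0$. Since $\operatorname{Im}q_1<0$, on the way $q$ takes a real value $\ell\ge0$, with
$$\ell^2=|O_1|^2-1=(m+s)(m+3s)<|P_2|^2 .$$
By Lemma 2(a), capture is possible within $3\pi/2+(\ell-r)_+$ of passing $P_1$. The given path needs at least $2\beta+(|P_2|-r)_+$, which is more.

Therefore $q_0\in\mathcal D$, and $r<|q_0|<2$. ∎

### B. Proof of Theorem IV.4

Let
$$B=\{|q-i|<1-r\},\qquad q^*=i(2-r)\in\partial B,\qquad \gamma^*=\pi/2+\pi w .$$
Points of $B$ satisfy $|q|>r$ and $1+r<|q+i|<3-r$.

Let $q_0\in B$. A left turn keeps $q$ in $B$, and a right turn from $B$ keeps $|q|\ge|q+i|-1>r$. So the types $L$, $R$ and $LR$ never bring the target within range. Theorem IV.1 excludes straight segments. By Lemma 3, it suffices to exclude $RL$ on a nonempty open set of states near $(q^*,\gamma^*)$.

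*Step 1: candidates with $y_f=0$.* For $\lambda\in\{0,r\}$, the left side of (8) is below $|q_0+i|^2$ at $s=0$ and above it at $s=1$. So (8) has exactly one positive root, and it lies in $(0,1)$.

For $\lambda=0$, this root stays bounded away from $1$ as $q_0\to q^*$. The length of the corresponding path therefore exceeds $\pi$ by a fixed margin.

For $\lambda=r$, the root $s$ tends to $1$. The switching value $q_1=(2s-r)e^{i\beta}$ then tends to $q^*$. For $q_0$ near $q^*$ it satisfies
$$\operatorname{Re}q_1<0,\qquad |q_1+i|=|q_0+i|,\qquad |q_1-i|^2=1+r^2-2rs>|q_0-i|^2 .$$
On a circle about $-i$, the distance to $i$ increases with the angular distance from the top. So $q_1$ is reached from $q_0$ by a right turn of positive length tending to $0$. Call the resulting $RL$ path $\Gamma$. Its duration $T_0$ tends to $\pi$. It ends at $re^{i\chi_0}$, where $\chi_0=\arcsin s<\pi/2$ and $\chi_0\to\pi/2$. Both $T_0$ and $\chi_0$ depend continuously on $q_0$.

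*Step 2: candidates with $y_f\ne0$.* We claim that there are $\eta>0$ and an open neighborhood $N$ of $(q^*,\gamma^*)$ such that no $RL$ path from $N$, of duration $t\le\pi+\eta$, ends at $\lambda e^{i(\gamma_0+wt)}$ with $0\le\lambda\le r$.

Otherwise, a limit gives such a path from $(q^*,\gamma^*)$, with lengths $a,b\ge0$ and $a+b\le\pi$. It ends at
$$q=i+i\big((3-r)e^{ia}-2\big)e^{-ib}.$$
If $b\le a$, then $\operatorname{Re}q\le0$ along the whole path, so $|q|\ge2-r>r$ by (2). If $b>a$, then
$$\operatorname{Im}q=1+(3-r)\cos(b-a)-2\cos b\ge1+(1-r)\cos b\ge r .$$
So $|q|\le r$ forces $b=\pi$, $a=0$ and $q=ir$. This requires $\pi/2\equiv\pi/2+2\pi w\pmod{2\pi}$, which is false for $0<w<1$. The claim follows.

*Step 3: the open set.* Shrink $\eta$ and $N$ so that $\eta<\pi$ and, for states in $N$ with $q_0\in B$, the path with $\lambda=0$ is longer than $\pi+\eta$ and $T_0<\pi+\eta/2$. Let $U$ consist of those states for which $\delta=\gamma_0-wT_0-\chi_0$ satisfies
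$$0<\delta<\min\{\eta/2,\ \pi/2-\chi_0,\ 2\pi-2wT_0\}.$$
The set $U$ is open. It is nonempty because $\chi_0+wT_0\to\gamma^*$ and $wT_0\to\pi w<\pi$.

Fix a state in $U$. The bearings of $K(T_0)$ are $[\chi_0+\delta,\ \chi_0+\delta+2wT_0]$, so $\Gamma$ does not end in $K(T_0)$. Append a right turn to $\Gamma$. While the bearing lies in $(0,\pi/2)$, the range decreases and the bearing grows at the rate $1+\sin(\arg q)/|q|>1$. The bearing thus reaches $\chi_0+\delta$ within time $\delta$, with the target in range. Hence $T<\pi+\eta$.

An optimal $RL$ path with $y_f\ne0$ has $y_f>0$, and is excluded by Lemma 1(c) and Step 2. One with $y_f=0$ would have to be $\Gamma$, which does not end in capture. So every optimal path from $U$ has type $CCC$. ∎

### C. Proof of Theorem IV.5

Take the type $LR$, with last length $c$. By the Fact, the path does not end at the target. By Lemma 1(c), either $y_f=0$ or $T\le\pi$.

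Suppose first that $h=1$. Then $y_f\ne0$, so $T\le\pi$. Since $x_f\le0$ and $\sin c>0$, the switch has negative abscissa, so $q=\ell>0$ there. Traced backward along a left turn, $q$ stays in the upper half-plane for a time $2\pi-2\arctan\ell>\pi$. The first arc is therefore the turn of a direct path.

Now let $|h|<1$. Since $m^2+k^2=|q_0-i|^2\ge1$, we have $|m|\ge s$. Also $m\ne s$, because $q_2\ne0$. If $m=-s$, the first arc runs along $\partial\mathcal D_L$ without reaching $0$, so it belongs to the direct path. Two cases remain.

**Case 1: $m<-s$.** By (2) and (4), $q$ crosses the real axis exactly once between $P_1$ and $P_2$. It crosses upward, at $-D$, where $D=\sqrt{m^2-s^2}$. If the path starts at or after this crossing, its first arc belongs to a direct path.

Otherwise $|q_0|^2=D^2+2\operatorname{Im}q_0<D^2$. If $y_f=0$, then $c=2\beta$ and $|z_f|=3s-m>D$. If $T\le\pi$, Lemma 2(b) gives $|z_f|\ge D$. Both contradict $|z_f|\le r<|q_0|$.

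**Case 2: $m>s$.** We show that this case is impossible. If $y_f=0$, then $x_f=m-3s<0$. If $y_f\ne0$, then $c<\min(2\beta,\pi)$, so
$$\sin(\beta-c)+s=2\sin(\beta-c/2)\cos(c/2)>0,$$
and $x_f\le0$ again gives $m<3s$. Thus $|O_3|<1$, that is, $q_2\in\mathcal D_R$.

Let $t_1$ be the last time before the switch at which $|q+i|=1$, and let $\vartheta>0$ be the time from $t_1$ to the switch. By (2), $\operatorname{Re}q(t_1)\ge0$. So $q(t_1)=i(e^{-ib}-1)$ with $0<b\le\pi$, and a right turn of length $b$ from time $t_1$ reaches the target. Optimality gives
$$c\le c^*:=b-\vartheta<\pi .$$

Prolong the last arc, and let $\xi(\tau)=m-2s+\sin(\beta-\tau)$ be the abscissa after length $\tau$. In the vehicle's frame at time $t_1$, the vectors from the target to the switching point and to the point $\tau=c^*$ are
$$i\big(2-e^{i\vartheta}-e^{-ib}\big)\qquad\text{and}\qquad i\big(2-2e^{i\vartheta}+e^{i(2\vartheta-b)}-e^{-ib}\big).$$
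Their inner product equals $P_2\,\xi(c^*)$. Expanding it gives
$$(m-s)\,\xi(c^*)=2(1-\cos\vartheta)\big(4+\cos\vartheta-2\cos c^*-3\cos b\big).$$
The right side is positive because $\cos\vartheta>\cos b$. So $\xi(c^*)>0$.

Also $\xi(0)=m-s>0$ and $\xi(\pi)=m-3s<0$. A constant plus a sinusoid has at most two zeros per period, counted with multiplicity, so $\xi$ has exactly one zero in $[0,\pi]$. Therefore $\xi>0$ on $[0,c^*]$. In particular $x_f=\xi(c)>0$, contradicting Lemma 1(b). ∎
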